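# Nonexistence of solutions and sharp well-posedness conditions for a 1D wave equation with a nonmonotone distributed damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional wave equation with a distributed damping $\sigma(z_t)$ that has the sign of the velocity but need not be monotone. For locally Lipschitz $\sigma$, it is known to be well posed when the initial slope and velocity are bounded. We show that finite energy is not enough: there is a smooth bounded damping for which a dense set of finite-energy data admit no weak solution on any time interval. For slope and velocity in $L^p$, $2\le p<\infty$, we prove that a global solution tending to zero exists if $\sigma'(s)\ge -C(1+|s|^p)$, and that finite-energy solutions are unique if $\sigma'(s)\ge -C\ln(2+|s|)$. Neither the power of $|s|$ nor the power of the logarithm can be increased. If $\sigma$ is only Hölder continuous, with every exponent below one, existence can fail even for $C^\infty$ data.

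**Keywords:** 1D wave equation, nonmonotone damping, saturation, nonexistence, compensated compactness.

## 1. Introduction

This paper deals with a vibrating string under a velocity feedback that dissipates energy but is not monotone. Such feedbacks arise when a saturating actuator is known only up to some error. Pierre and Vancostenoble (2000) formulated the two basic questions: if a feedback is only assumed to decrease the energy, do solutions exist for all times, and do they tend to zero? They answered both positively for a string damped at its boundary. We consider distributed damping.

For monotone dampings, existence and uniqueness in the energy space follow from the theory of maximal monotone operators. This extends to dampings whose derivative is bounded below, the class studied by Martinez and Vancostenoble (2000). Much of the remaining literature on nonmonotone dampings concerns the behavior of global solutions: see Slemrod (1989) and Haraux (2001) for weak decay, and Feireisl (1993) for strong decay in dimension one.

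The closest work is Marx, Chitour and Prieur (2019). Using the convex functionals of Haraux (2009), they obtain well-posedness and semi-global exponential stability for locally Lipschitz dampings, provided that the initial slope and velocity are in $L^\infty$. For data in $L^p$ with $2\le p<\infty$, Chitour, Kafnemer, Martinez and Mebkhout (2024) prove well-posedness under monotonicity or global Lipschitz assumptions. Item 2 of Theorem 1 in the arXiv version of Chitour, Marx and Prieur (2020) asserts it for every linearly bounded damping. The argument given there establishes the a priori estimate.

We show that this estimate does not imply existence. A smooth and uniformly small perturbation of a saturation can leave the equation without any weak solution, even locally in time and for arbitrarily small finite-energy data. The first question of Pierre and Vancostenoble therefore has a negative answer for distributed damping, and the assertion just quoted needs a further hypothesis. We also find that hypothesis. In $L^p$, the negative part of $\sigma'$ may grow like $|s|^p$ for existence and like $\ln|s|$ for uniqueness, and both exponents are optimal.

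The obstruction to existence is oscillation. We place infinitely many thin layers in the left-going wave. They force the right-going wave to be positive on exactly half of every interval, which no measurable function can do. This last contradiction is familiar from the variational problems without minimizers of Young (1969). Other failures of existence are known for continuous differential equations in Banach spaces (Godunov, 1975), and for classical solutions of hyperbolic equations with a continuous right-hand side (Hartman and Wintner, 1952). Here the equation is scalar, autonomous and dissipative, its nonlinearity is smooth, and all weak solutions are excluded.

Section 2 states the results and Section 3 proves them. Section 4 mentions what remains open. Appendix A constructs the finite chain of layers on which the nonexistence proof rests.

**Notation.** $|E|$ is the Lebesgue measure of $E$, and $\|g\|$ is the supremum norm of $g$. Relations between measurable functions or sets hold almost everywhere. The constants $C$ and $c$ may change from line to line.

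## 2. Main results

We consider
$$
\begin{cases}
z_{tt}=z_{xx}-a(x)\sigma(z_t), & t>0,\ x\in(0,1),\\
z(t,0)=z(t,1)=0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1.
\end{cases}\tag{1}
$$
Throughout, $a\in L^\infty(0,1)$ is nonnegative and equal to $1$ on a nonempty open interval $\omega$. The case $a\equiv1$ is included. We use the class of nonlinearities of Marx, Chitour and Prieur (2019).

**Definition 1.** A *damping* is an odd, locally Lipschitz function $\sigma$ with $s\sigma(s)>0$ for $s\ne0$ and with a positive derivative at $0$. A *saturation* is a nondecreasing damping equal to $1$ on $[2,\infty)$.

**Example 1.** The function $\max(-1,\min(s,1))$ is a saturation. Its convolution with an even mollifier supported in $[-1,1]$ is a $C^\infty$ saturation.

For $p\in[2,\infty]$, let $H_p=W^{1,p}_0(0,1)\times L^p(0,1)$, so that $H_2$ is the energy space. For finite $p$ we use the norm given by
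$$\|(z_0,z_1)\|_{H_p}^p=\int_0^1\big(|z_1-z_0'|^p+|z_1+z_0'|^p\big)\,dx .$$

**Definition 2.** A *weak solution* on $(0,T_0)$ is a function $z\in W^{1,1}((0,T_0)\times(0,1))$ with trace $z_0$ at $t=0$ and trace $0$ at $x=0,1$, such that $a\sigma(z_t)\in L^1$ and
$$\iint\big(-z_t\varphi_t+z_x\varphi_x+a\sigma(z_t)\varphi\big)\,dx\,dt=\int_0^1z_1\varphi(0,\cdot)\,dx$$
for all $\varphi\in C_c^\infty([0,T_0)\times(0,1))$.

No energy inequality is required. We begin with the positive result.

**Theorem 1 (Existence, stability and uniqueness).** *Let $p\in[2,\infty)$, and let $\sigma$ be a damping such that*
$$\sigma'(s)\ge -C(1+|s|^p).\tag{2}$$
*For every $(z_0,z_1)\in H_p$, system (1) has a global weak solution with $(z,z_t)\in C(\mathbb R_+;H_p)$ and*
$$\|(z,z_t)(t)\|_{H_p}\le\|(z_0,z_1)\|_{H_p},\qquad \lim_{t\to\infty}\|(z,z_t)(t)\|_{H_p}=0 .$$
*If moreover*
$$\sigma'(s)\ge -C\ln(2+|s|),\tag{3}$$
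*then, on every $(0,T_0)$, it is the only weak solution with $z_t\in L^\infty(0,T_0;L^2(0,1))$.*

Our main result shows that the exponent in (2) cannot be increased.

**Theorem 2 (Nonexistence).** *Let $\sigma_0$ be a saturation, $\varepsilon>0$ and $r\in(2,\infty]$. There is a damping $\sigma$ with the following properties.*

1. *The function $\sigma-\sigma_0$ is $C^\infty$, vanishes on $[-2,2]$, and satisfies $\|\sigma-\sigma_0\|\le\varepsilon$. If $r<\infty$, then $|\sigma'(s)|\le C(1+|s|^r)$.*
2. *For some $(z_0,z_1)\in\bigcap_{2\le p<r}H_p$, system (1) has no weak solution on $(0,T_0)$, whatever $T_0>0$.*
3. *For every $p\in[2,r)$, the data without a weak solution are dense in $H_p$.*

If the Lipschitz condition is slightly relaxed, the data may be smooth.

**Theorem 3 (Nonexistence for smooth data).** *Let $\sigma_0$ be a saturation and $\varepsilon>0$. There are an odd continuous function $\sigma$, with $s\sigma(s)>0$ for $s\neq0$, and data $z_0,z_1\in C_c^\infty(\omega)$, for which (1) has no weak solution on any time interval. The function $\sigma-\sigma_0$ is bounded by $\varepsilon$, is supported in $\{3\le|s|\le4\}$, and is $C^\infty$ away from $\pm3$. It belongs to $W^{1,p}(\mathbb R)$ for every finite $p$, hence to every Hölder class of exponent less than one.*

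Finally, the power of the logarithm in (3) is optimal.

**Theorem 4 (Nonuniqueness).** *For every $\varepsilon>0$, there are a bounded $C^\infty$ damping with $|\sigma'(s)|\le C\ln^{1+\varepsilon}(2+|s|)$ and data for which (1) has two distinct global weak solutions. Both satisfy $(z,z_t)\in C(\mathbb R_+;H_p)$ for all $p\in[2,\infty)$.*

## 3. Proof of the main results

Extend $z$ oddly and $a$ evenly to $2$-periodic functions of $x$. The weak formulation then holds across the integers. Indeed, the even part of a periodic test function contributes nothing, while the odd part vanishes at the integers and can be cut off there. Hence the Riemann invariants $\rho^\pm=\frac12(z_t\mp z_x)$ solve transport equations with an integrable source, and
$$\rho^\pm(t,x)=\rho_0^\pm(x\mp t)-\frac12\int_0^t[a\sigma(z_t)]\big(s,x\mp(t-s)\big)\,ds,\qquad z_t=\rho^++\rho^- .\tag{4}$$

### 3.1 Proof of Theorem 1

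For data in $H_\infty$ there is a unique global solution with bounded $\rho^\pm$. As in Marx, Chitour and Prieur (2019), it is obtained by contraction in (4) and continued by Haraux's inequality: for $\Psi$ even, convex and $C^1$,
$$\frac{d}{dt}\int_0^2\big(\Psi(\rho^+)+\Psi(\rho^-)\big)dx=-\frac12\int_0^2a\,\sigma(\rho^++\rho^-)\big(\Psi'(\rho^+)+\Psi'(\rho^-)\big)dx\le0.\tag{5}$$
We pass to the limit in such solutions with the Young measure method of Tartar (1979); see also McLaughlin, Papanicolaou and Tartar (1985).

We also use the superposition principle (Ambrosio and Crippa, 2014). Let $(\mu_t)_{t\in[0,T]}$ be a narrowly continuous family of probability measures on $\mathbb R$ solving $\partial_t\mu+\partial_y(b\mu)=0$, with $b$ Borel and $\int_0^T\!\int|b|\,d\mu_t\,dt<\infty$. Then $\mu_t$ is the law of $\gamma(t)$, where $\gamma$ is a random absolutely continuous solution of $\gamma'=b(t,\gamma)$.

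**Proposition 1.** *Assume (2). Let $z^n$ be solutions with data in $H_\infty$ that converge in $H_p$. Along a subsequence, $(z^n,z^n_t)$ converges in $C([0,T];H_p)$ for every $T$, and the limit is a weak solution.*

**Proof.** Take $\Psi(s)=(|s|-R)_+^p$ in (5). This shows that the functions $|\rho_n^\pm(t,\cdot)|^p$ are equi-integrable, uniformly in $n$ and $t\ge0$. The choice $\Psi(s)=s^2$ bounds $\iint a z_t^n\sigma(z^n_t)$. Since
$$|\sigma(s)|\le\max_{[-R,R]}|\sigma|+s\sigma(s)/R\qquad(R>0),\tag{6}$$
the sequence $a\sigma(z^n_t)$ is equi-integrable on bounded sets.

Extract a subsequence along which $(\rho_n^+,\rho_n^-)$ generates a Young measure, with marginals $\mu^\pm_{t,x}$. For $\phi\in C_c^1(\mathbb R)$, the functions $\phi(\rho_n^\pm)$ are bounded in $L^\infty$, and
$$(\partial_t\pm\partial_x)\phi(\rho_n^\pm)=-\tfrac12\phi'(\rho_n^\pm)\,a\sigma(z^n_t)\tag{7}$$
is bounded in $L^1_{\rm loc}$. By Murat's lemma and the div-curl lemma, the weak limit of $\phi(\rho_n^+)\tilde\phi(\rho_n^-)$ is the product of the weak limits. The Young measure is therefore $\mu^+\otimes\mu^-$.

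Pass to the limit in (7) for a countable dense set of $\phi$. For almost every $x$, the measures $\mu_t=\mu^+_{t,x+t}$ have a narrowly continuous version that starts from the Dirac mass at $\rho_0^+(x)$ and solves the continuity equation with
$$b(t,y)=-\frac12\int a(x+t)\,\sigma(y+y')\,d\mu^-_{t,x+t}(y').$$
This integral converges absolutely for $d\mu_t\,dt$-almost every $(t,y)$, and $b$ is integrable for this measure. At points $y>\tilde y$ where it converges, (2) gives
$$b(t,y)-b(t,\tilde y)\le C\Big(1+|y|^p+|\tilde y|^p+\int|y'|^p\,d\mu^-_{t,x+t}(y')\Big)(y-\tilde y).$$
For almost every $x$, the last integral is locally integrable in $t$. Two curves supplied by the superposition principle are bounded and start at the same point, so they coincide by Gronwall's lemma. Hence $\mu^+$ is a Dirac mass, and so is $\mu^-$ by symmetry.

Thus $\rho_n^\pm$ converge locally in measure, and $a\sigma(z^n_t)$ converges in $L^1_{\rm loc}$ to the corresponding function of their limits. By (4), $\rho_n^\pm$ converge in $C([0,T];L^1(0,2))$. Equi-integrability upgrades this to $C([0,T];L^p(0,2))$. ∎

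**Existence and stability.** Since $H_\infty$ is dense in $H_p$, Proposition 1 gives a global solution satisfying the norm bound. For this solution, $|\rho^\pm(t,\cdot)|^p$ is equi-integrable uniformly in $t$, and $\int_0^\infty\!\int_0^1 az_t\sigma(z_t)<\infty$.

Let $s\to\infty$. By (6), $a\sigma(z_t)$ tends to zero in $L^1((s,s+2)\times(0,1))$. Also, $z_t$ tends to zero on $(s,s+2)\times\omega$ in measure, hence in $L^2$.

Let $w^s$ be the undamped wave with the same data as $z$ at time $s$. By (4) and equi-integrability, $w^s_t-z_t$ tends to zero in $L^2((s,s+2)\times(0,1))$. The energy of $w^s$ is at most $C\int_s^{s+2}\!\int_\omega|w^s_t|^2$, by Fourier series and $\inf_{n\ge1}\int_\omega\sin^2(n\pi x)\,dx>0$. Therefore $(z,z_t)(s)\to0$ in $H_2$, and in $H_p$ by equi-integrability.

**Uniqueness.** We argue as in Yudovich (1963). For two solutions $z,\tilde z$, set
$$D(t)=\sum_\pm\|\rho^\pm-\tilde\rho^\pm\|_{L^1(0,2)},\qquad Z=2+|z_t|+|\tilde z_t|.$$
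The sum $\sum_\pm\operatorname{sgn}(\rho^\pm-\tilde\rho^\pm)$ is either zero or of the sign of $z_t-\tilde z_t$. Hence (3) and (4) give, for every $R\ge2$,
$$D(t)\le C\int_0^t\!\!\int_0^2|z_t-\tilde z_t|\ln Z\le C\ln R\int_0^tD+CR^{-1/2}.$$
Here we split the integral at $Z=R$ and used the $L^2$ bound on $Z$. Thus $D(t)\le CR^{Ct-1/2}$. Letting $R\to\infty$ gives $D=0$ for $t<1/(2C)$, and we iterate. ∎

### 3.2 A reduction used in the counterexamples

Fix a saturation $\sigma_0$. Let $f:\mathbb R\to[-\frac12,\frac12]$ be continuous and vanish on $(-\infty,2]$, and set
$$\sigma(s)=\sigma_0(s)-f(s)+f(-s).$$
This function is odd and satisfies the sign condition. Fix $x_0\in\omega$ and use the coordinates
$$\xi=\tfrac14(t+x-x_0),\qquad\eta=\tfrac14(t-x+x_0).$$

Let $M\ge3$ and $0\le\beta\le\frac14$ be square integrable functions defined near $0$. We prescribe the data near $x_0$ by
$$z_1=M(\xi)+\beta(-\xi),\qquad z_0'=M(\xi)-\beta(-\xi)+4\xi,\qquad \xi=\tfrac14(x-x_0).\tag{8}$$
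To obtain data on $(0,1)$, take $z_0(x_0)=0$ and multiply $z_0,z_1$ by a function in $C_c^\infty(\omega)$ with small support and equal to $1$ near $x_0$.

**Lemma 1.** *Let $z$ be a weak solution on $(0,T_0)$. Let $T\le\frac1{24}$ be so small that the triangle $\mathcal T=\{\xi\le T,\ \eta\le T,\ \xi+\eta\ge0\}$ lies in $[0,T_0)\times\omega$ and (8) holds on its base. Then, on $\mathcal T$, we have $z_t=M(\xi)+u+v$ and $|u+v|\le\frac13$, where*
$$u=\beta(\eta)+\int_{-\eta}^\xi F(\xi',\eta)\,d\xi',\qquad v=\int_{-\xi}^\eta F(\xi,\eta')\,d\eta',\qquad F=f\big(M(\xi)+u+v\big).\tag{9}$$

**Proof.** On $\mathcal T$, formula (4) reads
$$\rho^+=\beta(\eta)+2\eta-\int_{-\eta}^\xi\sigma(z_t)\,d\xi',\qquad\rho^-=M(\xi)+2\xi-\int_{-\xi}^\eta\sigma(z_t)\,d\eta' .$$
Define $u,v$ as in (9), with $F=1-\sigma(z_t)$. Adding the two formulas gives $z_t=M+u+v$. Since $|F|\le\frac52$ and $|u-\beta|+|v|\le4T\|F\|$, we have $z_t\ge2$. Hence $F=f(z_t)$, and $|u+v|\le\frac14+\frac1{12}$. ∎

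### 3.3 Proof of Theorems 2 and 3

We use the terminology of Appendix A and the constants $m,C_*$ of Theorem 5 stated there. The proof has four steps.

**First step: the layers.** For $k\ge k_0$, with $k_0$ large, set
$$\delta_k=2^{-k^2},\qquad A_k=2^{-k^5}.$$
*Stage $k$* is the chain of Theorem 5 with $\delta=\delta_k$ and $n=(k+1)^5-k^5$, rescaled by the factor $A_{k+1}$. This means that each profile $g$ becomes $A_{k+1}g(\cdot/A_{k+1})$ and each amplitude is multiplied by $A_{k+1}$. Note that $2^nA_{k+1}=A_k$.

Place the layers of stage $k$ on the $\xi$-axis from left to right, each followed by a gap of length $\delta_k^{3m}$. Arrange the stages so that stage $k$ fills $[\xi_{k+1},\xi_k]$, with $\xi_k\downarrow0$. By (12), this is possible and $\xi_k\le\delta_k^{1/2}$.

Number all the layers from right to left, starting with $j=k_0^5$. Write $\ell_j,g_j,\alpha_j$ for their widths, profiles and amplitudes. In stage $k$,
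$$k^5\le j\le2k^5,\qquad\delta_k^m\le\ell_j\le C_*\delta_k,\qquad\|g_j\|\le C_*\alpha_j\delta_k^{-m},\qquad\alpha_j\le A_k .\tag{10}$$
Also $\alpha_{j-1}\le2\alpha_j$, and $\|g_j\|=o(\sqrt{A_k})$.

Let $\hat g_j(s)=g_j(s)\zeta(s/\sqrt{A_k})$, where $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $\|\hat g_j'\|\le C/\ell_j$. We take
$$f(s)=\sum_j\hat g_j(s-M_j),\qquad\beta(\eta)=\begin{cases}e^{-\ln^2|\eta|},&\eta<0,\\0,&\eta\ge0,\end{cases}$$
with $M=M_j$ on layer $j$ and $M=3$ for $\xi\le0$. The function $\beta$ is $C^\infty$. For both choices of $M_j$ below, the terms of $f$ have disjoint supports, so $\|f\|\le\min(\varepsilon,\frac12)$ when $k_0$ is large.

**Second step: the levels $M_j$.**

*For Theorem 2*, choose successively distinct integers $M_j$ with
$$\ell_j^{-1/r}+3\le M_j\le\ell_j^{-1/r}+j+4,$$
where $1/\infty=0$. Let $M=3$ outside the layers. The sum defining $f$ is locally finite, so $f\in C^\infty$. If $r<\infty$, then $\|\hat g_j'\|\le CM_j^r$, which completes item 1. For $p<r$, (10) gives
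$$\sum_j\ell_jM_j^p\le C\sum_j\big(\ell_j^{1-p/r}+\ell_jj^p\big)<\infty,$$
so the data belong to $H_p$.

*For Theorem 3*, take $M_j=3+e^{-\sqrt j}$, so that $M_j-M_{j+1}\ge e^{-\sqrt j}/(3\sqrt j)$. On the gap following layer $j$, let $M$ increase from $M_j$ to $M_{j-1}$ as a rescaled copy of a fixed smooth step function. In stage $k$,
$$|M^{(i)}|\le C_i\,e^{-k^{5/2}}\delta_k^{-3mi}\longrightarrow0\quad(k\to\infty)$$
for every $i\ge1$. Hence $M$ and the data are $C^\infty$. Moreover $\int|\hat g_j'|^p\le C_p\sqrt{A_k}\,\delta_k^{-mp}$, which is summable over $j$. So $f$ has the stated regularity and support. By (10), we also have $|f(s)|\le(s-3)^2$.

**Third step: a solution gives a run of each stage.** Suppose that a weak solution exists, and apply Lemma 1. From now on $k\ge k_1$, where $k_1>k_0$ is large and $\xi_{k_1}\le T$. We claim that, in $\mathcal T$,
$$
\begin{aligned}
&F=0&&\text{for }\xi\le0,\\
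&F=\hat g_j(u+v)&&\text{for $\xi$ in layer }j,\\
&|F|\le\max(\|g_j\|,\|g_{j-1}\|)&&\text{for $\xi$ in the gap following layer }j.
\end{aligned}\tag{11}
$$
For Theorem 2, this follows from $|u+v|\le\frac13$.

For Theorem 3, let $\Phi(\xi)\le\frac12$ be the essential supremum of $|F|$ on $\mathcal T\cap\{\xi'\le\xi\}$, and let $e(\xi)=M(\xi)-3+\beta(-\xi)$. By (9) and $|f(s)|\le(s-3)^2$, we have $\Phi\le(e+\Phi/6)^2$. Therefore $\Phi\le3e^2$, which vanishes for $\xi\le0$. On layer $j$ and the following gap, $\beta(-\xi)\le e^{-ck^4}$, and so $|u+v|\le Ce^{-2\sqrt j}$. This is much smaller than the distance from $M_j$ to the neighboring levels, and (11) follows.

By (10) and (11), $u$ changes by at most $2C_*\delta_k^{2m}\alpha_j\le\delta_k^m\alpha_j$ across the gap following layer $j$. Summing over all layers and gaps, and using (12), we get
$$|u-\beta|\le\sum_{i\ge k}(1+\delta_i^m)(A_i+C_*A_{i+1})\le1.01\,A_k\qquad(\xi\le\xi_k).$$
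On layer $j$ we also have $|v|\le\|g_j\|$, so $|u+v-\beta|\le\sqrt{A_k}$. This has two consequences.

- For $\eta\ge0$ the cutoff is inactive, so $F=g_j(u+v)$.
- For $\eta\le-\delta_k^{3m}$ we have $\beta(\eta)\ge e^{-9m^2k^4}>3\sqrt{A_k}$, so $F=0$. Hence $|v(\xi,0)|\le\delta_k^{3m}\|g_j\|\le\delta_k^m\alpha_j$.

Thus, for $0\le\eta\le T$, the pair $(u,v)/A_{k+1}$ is a run of the chain of Theorem 5 with tolerance $\delta_k^m$.

**Fourth step: the contradiction.** Let $X_k=u(\xi_k,\cdot)/A_k$ on $[0,T]$. Then $|X_k|\le1.01$, and the run above has input $X_{k+1}$ and output $2^nX_k$. By item 1 of Theorem 5, every $X_k$ is $C_*\delta_k$-balanced. Since $C_*\delta_{k+1}\le\delta_k/100$, item 2 gives
$$P(X_{k+1})\subset P(X_k),\qquad N(X_{k+1})\subset N(X_k).$$

Hence each of the disjoint sets $P=P(X_{k_1})$ and $N=N(X_{k_1})$ meets $[0,\eta]$ in measure at least $\eta/2-C_*\delta_k$, for every $k\ge k_1$. It follows that
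$$|P\cap[0,\eta]|=\eta/2\qquad\text{for all }\eta\in[0,T].$$
Differentiating, we find that the indicator function of $P$ equals $\frac12$ almost everywhere. This is absurd, so there is no weak solution.

The argument used only that (8) holds near $x_0$. Given $(y_0,y_1)\in H_p$, with $p<r$, take the data $(z_0,z_1)$ of Theorem 2 and form
$$(1-\zeta_\theta)(y_0,y_1)+\zeta_\theta\,\big(z_0+y_0(x_0),z_1\big),\qquad\zeta_\theta(x)=\zeta\big((x-x_0)/\theta\big).$$
These data satisfy (8) near $x_0$. By Poincaré's inequality, they tend to $(y_0,y_1)$ in $H_p$ as $\theta\to0$. This proves item 3 of Theorem 2. ∎

### 3.4 Proof of Theorem 4

Let $\sigma_0$ be smooth. For $j\ge j_0$, with $j_0$ large, set
$$\ell_j=e^{-2^j},\qquad M_j=e^{2^j/j},\qquad\lambda_j=(\ln M_j)^{1+\varepsilon},$$
and let
$$f(s)=\frac12\sum_j\zeta(s-M_j)\tanh\big(\lambda_j(s-M_j)\big).$$
The resulting damping has the stated properties, and it satisfies (2) for every $p$.

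Place adjacent intervals $I_j$ of length $\ell_j$ on the positive $\xi$-axis, from right to left, accumulating at $0$. Let $M=M_j$ on $I_j$, $M=3$ elsewhere, and $\beta=0$. The data belong to $H_p$ for every finite $p$, because $\sum\ell_jM_j^p<\infty$.

We approximate them by setting $M=3$ on the intervals $I_j$ with $j>n$, and by taking either $\beta\equiv0$ or $\beta\equiv\ell_{n+1}$. Both sequences lie in $H_\infty$ and converge to the original data in $H_p$ for every finite $p$. For each approximate solution, $F$ is the product of $u+v$ by a bounded nonnegative function. Iterating the resulting linear Volterra system (9) gives $u=v=0$ for the first sequence, and $u,v,F\ge0$ for the second.

Consider the second sequence, and let $j\le n$. Suppose that $u\ge\ell_{j+1}/4$ at the left end of $I_j$ from some time $\eta\ge0$ on. From that time on, $y=v+\ell_{j+1}/4$ satisfies, for $\xi\in I_j$,
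$$y_\eta=F\ge\tfrac14\min(\lambda_jy,1).$$
After a further delay of $4\lambda_j^{-1}\ln(4/\ell_{j+1})$, we have $F\ge\frac14$ on $I_j$. Then $u\ge\ell_j/4$ to the right of $I_j$. By descending induction from $j=n$, this holds for
$$\eta\ge\theta_j:=\sum_{i\ge j}4\lambda_i^{-1}\ln(4/\ell_{i+1}).$$

The series converges, so we can fix $j$ such that $\theta_j<T$ and $I_j\subset(0,T/2)$. The velocities of the two sequences then differ by at least $\ell_j/4$ on a fixed open subset of $\mathcal T$, for all $n\ge j$. Proposition 1 and a diagonal argument in $p$ give two distinct solutions. ∎

## 4. Conclusion

For the string with distributed damping, the sign condition gives a priori bounds in every $H_p$, $p\ge2$. Among locally Lipschitz dampings, however, it guarantees existence only for $p=\infty$. For finite $p$, the optimal power of $|s|$ in a lower bound for $\sigma'$ that ensures existence is $p$, and the optimal power of $\ln|s|$ that ensures uniqueness is $1$.

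Our results are one-dimensional. In higher dimensions, the same construction excludes solutions that depend on a single space variable. We have not excluded solutions that also depend on the transverse variables.

## Appendix A. A chain of layers that creates and preserves oscillations

Let $0<T\le1$. A *signal* is a bounded measurable function on $[0,T]$. A *layer* is a pair $(\ell,g)$, with width $\ell>0$ and a smooth bounded profile $g$. A *state* of the layer is a pair of bounded measurable functions on $[0,\ell]\times[0,T]$ such that
$$u(\xi,\eta)=u(0,\eta)+\int_0^\xi g(u+v)\,d\xi',\qquad v(\xi,\eta)=v(\xi,0)+\int_0^\eta g(u+v)\,d\eta'.$$
Its *input* $u(0,\cdot)$ and its *output* $u(\ell,\cdot)$ differ by at most $\ell\|g\|$.

A *chain* is a finite list of layers $(\ell_i,g_i)$, each with an *amplitude* $\alpha_i>0$. A *run with tolerance $\kappa$* consists of a state of each layer and a signal $Y$, subject to two conditions:

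- in layer $i$, $|v(\cdot,0)|\le\kappa\alpha_i$;
- the output of layer $i$ is within $\kappa\alpha_i$ of the input of layer $i+1$, or of $Y$ if layer $i$ is the last one.

The input of the run is that of the first layer, and its output is $Y$.

Two disjoint sets are *$d$-balanced* if each meets $[0,\eta]$ in measure at least $\eta/2-d$, for all $\eta\le T$. A signal $X$ is *$d$-balanced* if this holds for
$$P(X)=\{X\ge0.99\},\qquad N(X)=\{X\le-0.99\}.$$

**Theorem 5.** *There are absolute constants $m,C_*,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $n\ge7$, there is a chain of $n+4$ layers, independent of $T$, with amplitudes $1,1,1,1,\,2^0,2^1,\dots,2^{n-1}$, such that*
$$\delta^m\le\ell_i\le C_*\delta,\quad\ell_i\|g_i'\|\le C_*,\quad\ell_i\|g_i\|\le C_*\alpha_i,\quad\sum_i\ell_i\|g_i\|\le2^n+C_* .\tag{12}$$
*For every run with tolerance $\delta^m$, input $X$ with $|X|\le1.01$, and output $Y$:*

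1. *the signal $2^{-n}Y$ is $C_*\delta$-balanced;*
2. *if $X$ is $\delta/100$-balanced, then $P(X)\subset P(2^{-n}Y)$ and $N(X)\subset N(2^{-n}Y)$.*

The first two layers detect an unbalanced input. If they do, the next two add a large square wave. The remaining layers amplify the signal and keep its sign.

Throughout, $\delta$ is small, and
$$\lambda=40\ln(1/\delta),\qquad C_0=10^8,\qquad m=40C_0+10,\qquad\Delta=10^5\delta .$$
We fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$.

### A.1 Triggers

Let $B\in[2,600]$ and $K\ge1$. Let $h:\mathbb R\to\mathbb R$ and $W:\mathbb R\to[1,401]$ be smooth, with
$$|h|\le\delta^{-3},\qquad|h'|\le\delta^{-4},\qquad h\ge K\ \text{ on }[3,\infty),\qquad|W'|\le\frac K{4B+12}.$$
Let $\Theta$ be the inverse of $\theta\mapsto\int_0^\theta W$, and let $G=W\circ\Theta$. Then $\Theta'=1/G$ and $|G'|\le\delta^{-3}$. With $S=2B+8$, the associated *trigger* is the layer
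$$\ell=\delta^m,\qquad g(s)=\big(1-\chi(s-S)\big)h(s)+\chi(s-S)\,\ell^{-1}G(\ell s).$$
It satisfies $g\ge-\delta^{-3}$, $g\ge K$ on $[3,\infty)$, $\ell\|g\|\le\sup W$ and $\ell\|g'\|\le C$.

Given a *reference signal* $X$, define
$$q'=h(X+q),\quad q(0)=0,\qquad\Lambda(\eta)=\max\big\{|h'(s)|:|s-X(\eta)-q(\eta)|\le1/\lambda\big\}.$$
The trigger *fires* at the first time when $q=B+5$. The *mirrored trigger* has profile $-g(-s)$, and everything below applies to it after changing the signs of $u,v$ and $X$.

**Lemma 2.** *Consider a state of a trigger with input $\tilde X$ and output $Y$, where*
$$|\tilde X|\le B,\qquad|\tilde X-X|\le\delta^{m-4},\qquad|v(\cdot,0)|\le\delta^m.$$
*Suppose that it does not fire before the time $\theta\le T$, and that $\int_0^\theta\Lambda\le C_0\lambda$.*

(a) *On $[0,\theta]$, we have $|Y-\tilde X|\le\delta^{m-3}$.*

(b) *If it fires at $\theta$, then $|Y(\eta)-\tilde X(\eta)-W(\eta-\theta)|\le1$ for $\eta\ge\theta+(2B+6)/K$.*

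**Proof.** The function $d(\eta)=\operatorname{ess\,sup}_\xi|v(\xi,\eta)-q(\eta)|$ is continuous. As long as $\eta\le\theta$ and $d\le\delta$, we have $v\le B+6$. Then $u+v<S$ wherever $u\le B+1$. By continuity in $\xi$, only the part $g=h$ of the profile is used, and $|u-\tilde X|\le\delta^{m-3}$. Consequently,
$$|u+v-X-q|\le d+2\delta^{m-4}\le1/\lambda.$$
Gronwall's lemma gives
$$d+2\delta^{m-4}\le3\delta^{m-4}e^{C_0\lambda}=3\delta^6<\delta.$$
So $d\le\delta$ on all of $[0,\theta]$, which proves (a).

For (b), note that $-B-1\le u\le B+401$ everywhere, and $|v(\xi,\theta)-B-5|\le\delta$. Hence $u+v\ge3$ and $v_\eta\ge K$ after $\theta$. For almost every $\xi$, the function $v(\xi,\cdot)$ reaches $3B+10$ at a time $\theta(\xi)\in[\theta,\theta+(2B+6)/K]$.

From then on, $u+v\ge S+1$, so
$$\partial_\eta\Theta(\ell v)=\frac{G(\ell(u+v))}{G(\ell v)}=1+O(\delta^{m-3}).$$
Thus $\Theta(\ell(u+v))=\eta-\theta(\xi)+O(\delta^{m-3})$. The bound on $W'$ yields
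$$|\ell g(u+v)-W(\eta-\theta)|\le\tfrac12+O(\delta^{m-6}).$$
Averaging over $\xi$ proves (b). ∎

Since $T$ is arbitrary, the lemma also applies on any initial time interval on which its hypotheses hold.

### A.2 Proof of Theorem 5

Layers 1 and 3 are triggers, and layers 2 and 4 are mirrored triggers.

- **Layers 1 and 2** have $B=2$, $K=1/(2\delta)$ and $h(s)=\delta^{-1}\tanh(\lambda(s+0.9))$. Their functions $W$ are
$$W_i(\theta)=1+c_i\Big(1+\sin\frac\theta{40c_i\delta}\Big),\qquad c_1=30,\quad c_2=10,$$
whose periods are less than $\Delta/10$. Both layers use $X$ as reference signal.

- **Layers 3 and 4** have $K=\delta^{-3}$ and $h(s)=\delta^{1-4\chi(|s|-2)}$, with $B=100$ and $B=600$ respectively. The function $W_3$ is $2\delta$-periodic, equals $1$ on $[0,\delta-\delta^2]$ and $401$ on $[\delta,2\delta-\delta^2]$, and satisfies $|W_3'|\le800\delta^{-2}$. We take $W_4\equiv201$. Each layer uses its own input as reference signal.

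- **The layer with index $5+i$**, for $0\le i<n$, has $\ell=40\Delta$ and $g(s)=\ell^{-1}2^i\psi(2^{-i}s)$. Here $\psi$ is a fixed smooth odd function with $|\psi|\le1$ and $\psi=1$ on $[\frac14,\infty)$.

These choices satisfy (12). Fix a run, and let $X^{(i)}$ be the input of layer $i$. The bounds $\ell\|g\|\le\sup W$ give $|X^{(3)}|\le100$ and $|X^{(4)}|\le600$.

**First step: layers 3 and 4.** For these layers, $h>0$ and $|h'|\le\lambda h$. Hence $q$ increases and $\Lambda\le e\lambda q'$. The integral hypothesis of Lemma 2 therefore holds up to the firing time. As long as the input stays in $[-\frac32,\frac32]$, we have $q=\delta\eta$, and the layer does not fire.

Say that a signal $Z$ *rises* on an interval $I$ if $I$ contains two intervals $I_1,I_2$ of length $\delta/2$, with $I_1$ before $I_2$, such that
$$Z(\eta_2)-Z(\eta_1)\ge7\quad\text{for almost all }\eta_1\in I_1,\ \eta_2\in I_2 .$$
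If $X^{(3)}$ rises on $I$, then layer 3 fires by the end of $I$. Otherwise, up to that time, the set where $|X^{(3)}+q|\ge3$ would have measure at most $105\delta^3$. We could then choose $\eta_1$ and $\eta_2$ outside this set. Since $q$ increases, this would give $X^{(3)}(\eta_2)-X^{(3)}(\eta_1)<6$.

In the same way, layer 4 fires by the end of any interval on which $-X^{(4)}$ rises.

**Second step: layers 1 and 2.** Let
$$\delta q_\pm'=\tanh\big(\lambda(X+q_\pm)\big),\qquad q_\pm(0)=\pm0.9 .$$
The functions $q$ of layers 1 and 2 are $q_+-0.9$ and $-q_--0.9$. By uniqueness, $q_+>q_-$. So $q_+-q_-$ increases and is at least $1.8$.

Put $y_\pm=\lambda(X+q_\pm)$. The logarithm of $\operatorname{sech}^2$ is $2$-Lipschitz and $y_+-y_-\ge1$, so
$$\delta(q_+'-q_-')=\int_{y_-}^{y_+}\operatorname{sech}^2y\,dy\ge e^{-2}\operatorname{sech}^2y_\pm .$$
For both layers, it follows that $\Lambda\le e^4\lambda(q_+'-q_-')$.

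Let $\tau$ be the first time at which $q_+=1.1$ or $q_-=-1.1$, and let $\tau=T$ if there is none. Up to the time $\min(T,\tau+\Delta)$, we have $q_+-q_-\le3\cdot10^5$. The integral hypothesis of Lemma 2 thus holds for both layers up to that time.

**Third step: before $\tau$.** Applying Lemma 2(a) to the four triggers in turn gives
$$|X^{(5)}-X|\le0.05\quad\text{on }[0,\tau].\tag{13}$$
On this interval, $0.7\le q_+\le1.1$. So $\delta q_+'\ge1-\delta^2$ where $X>-0.6$, and $\delta q'_+\ge-1$ elsewhere. Integrating, and arguing symmetrically with $q_-$, we obtain
$$\big|\{\pm X\ge0.6\}\cap[0,\eta]\big|\ge\eta/2-\delta\qquad(\eta\le\tau).\tag{14}$$

Suppose now that $X$ is $\delta/100$-balanced. As long as $|q_\pm\mp0.9|\le0.04$, both $\delta q_+'$ and $\delta q_-'$ are within $2\delta^4$ of $1$ on $P(X)$, and within $2\delta^4$ of $-1$ on $N(X)$. Integration gives $|q_\pm\mp0.9|\le0.02+2\delta^3$. By continuity,
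$$X\text{ is }\delta/100\text{-balanced}\ \Longrightarrow\ \tau=T.\tag{15}$$

**Fourth step: after $\tau$.** In this step, assume that $\tau+3\Delta<T$. If $q_+(\tau)=1.1$, then $X+q_+\ge0.09$ and $q_+'\ge1/(2\delta)$ from $\tau$ on. So layer 1 fires by $\tau+14\delta$. Likewise, if $q_-(\tau)=-1.1$, layer 2 fires by $\tau+14\delta$.

We claim that $X^{(3)}$ rises on $[\tau,\tau+2\Delta]$. There are two cases.

- *Layer 1 fires at a time $\tau_1\le\tau+\Delta$.* Layer 2 changes any signal by at most $21$. By Lemma 2(b), $|X^{(3)}-W_1(\cdot-\tau_1)|\le24$ after $\tau_1+20\delta$. Since $W_1$ oscillates between $1$ and $61$, the claim follows.

- *Layer 1 does not fire by $\tau+\Delta$.* Then layer 2 fires at a time $\tau_2\le\tau+14\delta$. By Lemma 2(a), $|X^{(2)}-X|\le\delta^{m-4}$ on $[0,\tau+\Delta]$. By Lemma 2(b), $|X^{(3)}+W_2(\cdot-\tau_2)|\le3$ on $[\tau+34\delta,\tau+\Delta]$. Since $W_2$ oscillates between $1$ and $21$, the claim follows again.

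By the first step, layer 3 fires at a time $\tau_3\le\tau+2\Delta$. Hence $|X^{(4)}-W_3(\cdot-\tau_3)|\le102$ after $\tau_3+\delta$. In particular, $-X^{(4)}$ rises on $[\tau_3+\delta,\tau_3+3\delta]$, so layer 4 fires by $\tau_3+3\delta$. We conclude that
$$\big|X^{(5)}-\big(W_3(\cdot-\tau_3)-201\big)\big|\le104\quad\text{on }[\tau+3\Delta,T].\tag{16}$$

**Fifth step: amplification.** Let $P=\{X^{(5)}\ge0.55\}$ and $N=\{X^{(5)}\le-0.55\}$. In each period of length $2\delta$, the function $W_3-201$ takes each of the values $\pm200$ for a time at least $\delta-\delta^2$. By (13), (14) and (16), the sets $P,N$ are balanced with defect at most $\delta+\frac32\Delta+2\delta\le2\Delta$. This also holds if $\tau+3\Delta\ge T$, where (16) is not needed.

Consider a state of the layer $(\ell,\psi/\ell)$, with $\ell=40\Delta$ and $|v(\cdot,0)|\le\delta^m$. Suppose that its input is at least $\frac12$ on $P$ and at most $-\frac12$ on $N$. As long as $\operatorname{ess\,sup}_\xi|v|\le\frac15$, the equation in $\xi$ shows that $\psi(u+v)=1$ across the layer for $\eta\in P$, and $\psi(u+v)=-1$ for $\eta\in N$. Since $P,N$ are $2\Delta$-balanced,
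$$|v|\le\delta^m+4\Delta/\ell<\tfrac15.$$
By continuity, this persists up to $T$. The layer therefore adds exactly $1$ on $P$ and $-1$ on $N$.

Apply this, after rescaling, to the last $n$ layers. By induction, after $i$ of them the signal on $P$ is at least
$$0.55+(1-\delta^m)(2^i-1)\ge2^{i-1},$$
and the symmetric bound holds on $N$. For $i=n\ge7$, this gives $P\subset P(2^{-n}Y)$ and $N\subset N(2^{-n}Y)$, which proves item 1.

If $X$ is $\delta/100$-balanced, then (13) and (15) give $P(X)\subset P$ and $N(X)\subset N$. This proves item 2. ∎
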